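# Limits of Frozen-Interface Approximations for Port-Hamiltonian Systems with a Subsonic Moving Interface

Claude

*Autonomous unpublished manuscript*

## Summary

Two systems of conservation laws coupled through a resistive interface give rise to one semigroup generator for each interface position. Stability criteria for this family have been developed with a view to Kato's construction of an evolution system, in which the interface is held fixed on each step of a time partition. We ask what this construction produces.

We assume diagonal $\mathcal C^1$ energy densities, dissipative boundary conditions, uniformly bounded approximations, and a subsonic $\mathcal C^1$ interface path $l$ such that $\{\dot l=0\}$ has a boundary of measure zero. On short time intervals that begin while the interface is moving, the approximations never converge strongly.

We determine all evolution systems that occur as weak limits. They obey explicit interface relations containing a function of time which depends on the partitions and can be prescribed freely between two sharp bounds. If the passivity constant vanishes, the bounds coincide. The limiting interface then lets waves through in one direction, and it dissipates energy even when every approximation conserves it. An example shows that over longer times equidistant approximations need not converge even weakly.

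## 1 Introduction

### 1.1 Background

Diagne and Maschke [2] proposed a port-Hamiltonian model for two systems of conservation laws that meet at a moving interface. Kilian [5] analyzed a version of this model by semigroup methods. With a passivity relation $f_I=re_I$ at the interface, each position $l(t)$ yields a generator $A(t)$ of a contraction semigroup on its own energy space. Conditions under which the family $(A(t))$ is stable in the sense of Kato are given in [5, Subsection 5.4.6] and [6].

Stability is the first hypothesis in Kato's construction of an evolution system [4], [10, Section 5.3]. One partitions the time interval, freezes the generator on each step, and multiplies the resulting semigroups. Stability bounds these products. Their convergence is normally derived from a dense subspace common to all domains, which is not available here, see [6, Section III] and [7, Section 6.2]. The products are nevertheless well defined, and they describe an interface that is moved by sample and hold. It is natural to ask what happens to them as the sampling becomes finer.

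The closest work we know concerns neighboring problems. Lazzaroni, Molinarolo, Riva and Solombrino [8] construct solutions of the wave equation on growing domains by freezing the domain. Shui et al. [11] and Li, De Kinder, Ma and Caloz [9] replace an interface whose speed lies between the two wave speeds by a polygon, and average the scattering coefficients of its pieces. This averaging idea also underlies our computation. In [9] the staircase polygon is set aside because it causes multiple scattering, which is the effect we have to quantify. That fast switching can create new boundary conditions is known for the Schrödinger equation [1].

Under the assumptions (A1)–(A4) below, which are those named in the summary, our contributions are as follows.

- We characterize the evolution systems that are weak limits of the products, see Theorem 5.1. The range of possible limits comes from sharp bounds on how often a frozen interface can overtake the same wave, see Lemma 4.1.
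- We show that the short-time limit is independent of the partitions if and only if $r=0$, apart from a stationary interface and one explicit degeneracy, see Corollary 5.2.
- We prove that no sequence of partitions gives strong convergence on a short interval that begins while the interface moves, see Theorem 5.4.
- For $r=0$ we compute the energy balance of the limit. If, in addition, $\dot l$ has no zero and the boundary conditions are separated, we obtain weak convergence for all times, see Theorem 6.1. This can fail for periodic boundary conditions, see Example 6.2.

### 1.2 Outline of this Paper

**Section 2** introduces the products and the candidates for their limits. **Section 3** collects tools from the method of characteristics. **Section 4** analyzes repeated scattering at the frozen interface. **Section 5** contains the main theorems, **Section 6** treats $r=0$, and **Section 7** concludes.

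## 2 The Frozen Interface and the Effective Interface Relations

We first recall the model of [5]. We then compute how a wave is scattered by a resting interface and by a jump of the interface. This suggests the relations satisfied in the limit.

### 2.1 The Products

Let $X=L^2([a,b],\mathbb R^2)$. For an interface position $\ell\in(a,b)$, let $\mathcal Q_\ell$ equal $\mathcal Q^-$ on $[a,\ell)$ and $\mathcal Q^+$ on $(\ell,b]$, and put $e=\mathcal Q_\ell x$. We denote the one-sided values of a function $g$ at the interface by $g^\pm$ and write $[g]=g^+-g^-$. On both sides we consider

$$\partial_tx=P_1\partial_ze,\qquad P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.\tag{2.1}$$

The interface relations and boundary conditions are

$$e_2^-=e_2^+=:f_I,\qquad e_I:=-[e_1],\qquad f_I=re_I,\tag{2.2}$$

$$W_B\begin{bmatrix}f_\partial\\ e_\partial\end{bmatrix}=0,\qquad f_\partial=\frac{P_1(e(b)-e(a))}{\sqrt2},\qquad e_\partial=\frac{e(b)+e(a)}{\sqrt2}.\tag{2.3}$$

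Given a path $l\colon[0,\tau]\to(a,b)$, let $A(t)$ be the operator $x\mapsto P_1\partial_ze$ for $\ell=l(t)$. Its domain consists of those $x$ for which $e$ is of class $H^1$ on both sides and satisfies (2.2)–(2.3). We assume:

**(A1)** $\mathcal Q^\pm=\operatorname{diag}(c_\pm Z_\pm,\ c_\pm/Z_\pm)$ with positive wave speeds $c_\pm$ and impedances $Z_\pm$ in $\mathcal C^1([a,b])$.

**(A2)** $r\ge0$, and $W_B\in\mathbb R^{2\times4}$ has rank $2$ and satisfies $W_B\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]W_B^\top\ge0$.

**(A3)** $l$ is of class $\mathcal C^1$ and *subsonic*, that is, $|\dot l(t)|<c_\pm(l(t))$ for all $t$. The boundary of $\{t\mid\dot l(t)=0\}$ has measure zero.

By [5, Theorem 5.14], each $A(t)$ generates a $C_0$-semigroup that does not increase the energy $\frac12\int_a^b x^\top\mathcal Q_{l(t)}x\,dz$.

For a partition $\pi=\{0=t_0<t_1<\dots<t_m=\tau\}$, set $l_\pi=l(t_i)$ on the step $I_i=[t_i,t_{i+1})$. Let $U_\pi(t,s)$ be the evolution system obtained by applying the semigroup generated by $A(t_i)$ on $I_i$. Our last assumption is:

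**(A4)** The operators $U_\pi(t,s)$ are bounded uniformly in $\pi$ and $0\le s\le t\le\tau$.

Kato stability implies (A4) by [10, Theorem 5.2.2]. In particular, (A4) holds in the setting of [6, Corollary III.3], where $r=0$, $Z_+=Z_-$ and $c_+(0)=c_-(0)$. It also holds for every $r\ge0$ if $\mathcal Q^+=\mathcal Q^-$, or if $l$ is nondecreasing and $\mathcal Q^+\ge\mathcal Q^-$, since then no jump of $l_\pi$ increases the energy.

We call a sequence of partitions *fine* if its mesh sizes tend to zero. Weak convergence of operators refers to the weak operator topology.

### 2.2 Scattering by a Resting and by a Jumping Interface

In either medium we split the state into a right-moving amplitude $u$ and a left-moving amplitude $w$:

$$x=\big(u+w,\ Z(u-w)\big),\qquad e=\big(cZ(u+w),\ c(u-w)\big).$$

The *incoming amplitudes* at the interface are $\alpha=(\alpha_-,\alpha_+):=(u^-,w^+)$. In interface formulas, all coefficients are evaluated at the interface. Put

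$$\kappa=\frac{r(Z_-+Z_+)}{1+r(Z_-+Z_+)}\in[0,1),\qquad E(\alpha)=2(1-\kappa)(c_-Z_-\alpha_--c_+Z_+\alpha_+).$$

Solving (2.2) gives

$$e_I=E(\alpha),\qquad u^+=\alpha_++\frac{rE(\alpha)}{c_+},\qquad w^-=\alpha_--\frac{rE(\alpha)}{c_-}.\tag{2.4}$$

Suppose that the interface now jumps to the right. The state in the region it sweeps is unchanged, but it has to be split with $Z_-$ in place of $Z_+$. The pair $(u^+,\alpha_+)$ becomes

$$u'=\frac{(Z_-+Z_+)u^++(Z_--Z_+)\alpha_+}{2Z_-},\qquad w'=u^++\alpha_+-u'.\tag{2.5}$$

Inserting (2.4), we find

$$u'=\kappa\frac{c_-}{c_+}\,\alpha_-+\Big(1-\kappa\frac{Z_+}{Z_-}\Big)\alpha_+.\tag{2.6}$$

This wave is again behind the interface and will hit it a second time.

### 2.3 The Effective Relations

We denote the rear and front sides by $(\mathrm R,\mathrm F)=(-,+)$ if $\dot l\ge0$, and by $(\mathrm R,\mathrm F)=(+,-)$ if $\dot l<0$. The reflection $z\mapsto-z$, $x_2\mapsto-x_2$ exchanges the two directions of motion, so we carry out computations for $\dot l>0$ only. Define

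$$v=|\dot l|,\qquad\lambda=\kappa\frac{c_{\mathrm R}}{c_{\mathrm F}},\qquad\chi=1-\kappa\frac{Z_{\mathrm F}}{Z_{\mathrm R}},\qquad d(\alpha)=(\lambda-1)\alpha_{\mathrm R}+\chi\alpha_{\mathrm F}.$$

Thus (2.6) reads $u'=\alpha_-+d(\alpha)$.

**Definition 2.1 (Effective interface relations).** For $\theta\in L^\infty(0,\tau)$, the effective relations on the curve $z=l(t)$ are

$$[e_2-\dot l x_1]=0,\qquad-[e_1-\dot l x_2]=E(\tilde\alpha),\tag{2.7}$$

where $\tilde\alpha_{\mathrm R}=\alpha_{\mathrm R}+\theta\,d(\alpha)$ and $\tilde\alpha_{\mathrm F}=\alpha_{\mathrm F}$.

**Definition 2.2 (Admissible functions).** With $(y)_+=\max\{y,0\}$, let

$$\underline p_0=1,\qquad\underline p_{j+1}=\frac{\big(v-c_{\mathrm F}(1-\underline p_j)\big)_+}{c_{\mathrm R}},\qquad\overline p_j=\Big(\frac v{c_{\mathrm R}}\Big)^j,$$

and, with the convention $0^0=1$,

$$\underline\theta=\sum_{j\ge1}\lambda^{j-1}\underline p_j,\qquad\overline\theta=\sum_{j\ge1}\lambda^{j-1}\overline p_j=\frac{v/c_{\mathrm R}}{1-\kappa v/c_{\mathrm F}}.$$

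A measurable function $\theta$ is *admissible* if $\underline\theta\le\theta\le\overline\theta$ almost everywhere.

Since $v<c_{\mathrm F}$, we have

$$\big(v-c_{\mathrm F}(1-p)\big)_+\le vp\qquad\text{for }0\le p\le1,\tag{2.8}$$

with strict inequality if $v>0$ and $0<p<1$. Hence $\underline\theta\le\overline\theta$, and the inequality is strict exactly when $r>0$ and $v>0$. If $v/c_-+v/c_+\le1$, then $\underline\theta=v/c_{\mathrm R}$.

**Remark 2.3.** For $\theta=\overline\theta$, the relations (2.7) are equivalent to

$$[e_2-\dot lx_1]=0,\qquad e_2^{\mathrm F}=-r\,[e_1-\dot lx_2].\tag{2.9}$$

To see this, let $\dot l=v>0$ and assume the first relation. Adding $Z_-[e_2-vx_1]=0$ to $[e_1-vx_2]$ eliminates $w^-$. Substituting $u^+=\alpha_++e_2^+/c_+$ then gives

$$c_+[e_1-vx_2]=(Z_-+Z_+)(c_+-v)\,e_2^+-\frac{c_+-\kappa v}{1-\kappa}E(\tilde\alpha).$$

Since $\kappa=r(1-\kappa)(Z_-+Z_+)$, this can be rearranged to

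$$(c_+-\kappa v)\big([e_1-vx_2]+E(\tilde\alpha)\big)=(1-\kappa)(Z_-+Z_+)(c_+-v)\big(e_2^++r[e_1-vx_2]\big).$$

## 3 Some Background on Rays and Compactness

In this section we show that the effective relations define evolution systems, and we prepare the passage to the limit. Assumptions (A1)–(A4) are in force from now on.

### 3.1 Rays

Let $T_\pm(z)=\int_a^zd\zeta/c_\pm(\zeta)$. In either medium, the *right rays* are the level curves of $t-T(z)$, and the *left rays* are those of $t+T(z)$. With $\hat u=c\sqrt Z\,u$, $\hat w=c\sqrt Z\,w$ and $\beta=cZ'/(2Z)$, equation (2.1) becomes

$$(\partial_t+c\,\partial_z)\hat u=-\beta\hat w,\qquad(\partial_t-c\,\partial_z)\hat w=\beta\hat u.\tag{3.1}$$

For a square integrable distributional solution, and for a segment from $M$ to $M'$ of almost every right ray, we therefore have

$$\hat u(M')=\hat u(M)-\int_M^{M'}\beta\hat w\,dt.\tag{3.2}$$

The analogous formula holds on left rays. These formulas define traces on the boundary, on lines $t=\text{const}$, and on both sides of a subsonic interface. The traces of $U_\pi(\cdot,s)x_0$ satisfy (2.2) and (2.3), by density of classical solutions on each step.

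By (A2) and [3, Lemmas 7.3.1 and 7.3.2], condition (2.3) defines a two-dimensional space on which

$$\langle e_\partial,f_\partial\rangle=\hat u(a)^2+\hat w(b)^2-\hat w(a)^2-\hat u(b)^2\le0.$$

It thus expresses the amplitudes leaving the boundary as linear functions of those arriving there. No ray connects the boundary with the range of $l$ in a time shorter than

$$\delta:=\frac{\min_t\operatorname{dist}(l(t),\{a,b\})}{\max\{\|c_-\|_\infty,\|c_+\|_\infty\}}.$$

**Lemma 3.1.** *Let $\theta\in L^\infty(0,\tau)$. For every $x_0\in X$ and every interval $[s,s']\subset[0,\tau]$, there is exactly one weakly continuous $x\colon[s,s']\to X$ with $x(s)=x_0$ that solves (2.1) off the curve $z=l(t)$ and whose traces satisfy (2.3) and (2.7). The operators $U^\theta(t,s)x_0:=x(t)$ form an evolution system.*

*If $x_0$ is constant on each side of $l(s)$, with incoming amplitudes $\alpha^0$, then*

$$\lim_{\varepsilon\searrow0}\frac1\varepsilon\int_s^{s+\varepsilon}|\alpha(t)-\alpha^0|\,dt=0.\tag{3.3}$$

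*Proof.* We have

$$e_2-\dot lx_1=(c-\dot l)u-(c+\dot l)w,\qquad e_1-\dot lx_2=Z\big((c-\dot l)u+(c+\dot l)w\big).$$

So (2.7) is a linear system for $(u^+,w^-)$ whose determinant has modulus $(Z_-+Z_+)(c_+-\dot l)(c_-+\dot l)>0$. It expresses these amplitudes through $\alpha$ with bounded measurable coefficients.

First drop the right-hand sides of (3.1). If $t-s\le\delta$, every ray traced backward from time $t$ reaches time $s$ after at most one scattering. The solution operator $V(t,s)$ is therefore a finite sum of composition operators with bi-Lipschitz maps and bounded weights. The maps depend continuously on $(t,s)$, and the weights do so in measure. By concatenation we obtain an evolution system $V$.

By (3.2), the full problem is equivalent to

$$x(t)=V(t,s)x_0+\int_s^tV(t,\sigma)B(\sigma)x(\sigma)\,d\sigma,$$

where $B$ is the bounded, strongly continuous family of multiplication operators given by the right-hand sides of (3.1). Picard iteration and Gronwall's inequality yield the first two assertions.

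The rays arriving at the interface during $[s,s+\varepsilon]$ fill a region $G_\varepsilon$ of area $O(\varepsilon^2)$. By (3.2), the integral in (3.3) is at most $C\varepsilon^2+C\varepsilon\|x\|_{L^2(G_\varepsilon)}$. ∎

### 3.2 Compactness

For a fine sequence $(\pi_n)$ we write $U_n=U_{\pi_n}$ and $l_n=l_{\pi_n}$.

**Lemma 3.2.** *For all $x_0,\varphi\in X$, the functions $(t,s)\mapsto\langle U_n(t,s)x_0,\varphi\rangle_{L^2}$ are equicontinuous. Consequently, a subsequence of $(U_n(t,s))$ converges weakly for all $s\le t$.*

*Proof.* Fix a point $(t_*,s_*)$. By (A4) and density, we may assume that $x_0$ and $\varphi$ are smooth, with compact supports in $(a,b)\setminus\{l(s_*)\}$ and $(a,b)\setminus\{l(t_*)\}$, respectively. For large $n$ and $(t,s)$ near $(t_*,s_*)$, the derivatives with respect to $s$ and $t$ are

$$-\langle U_n(t,s)A(s_*)x_0,\varphi\rangle_{L^2}\qquad\text{and}\qquad-\langle U_n(t,s)x_0,\mathcal Q_{l(t_*)}P_1\varphi'\rangle_{L^2}.$$

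Both are uniformly bounded. The second assertion follows from the Arzelà–Ascoli theorem and the separability of $X$. ∎

The next lemma is an elementary instance of compensated compactness [12]. It says that the integral term in (3.2) converges strongly even if the solutions converge only weakly.

**Lemma 3.3.** *Let $x_n=U_n(\cdot,s)x_0$, and suppose that $x_n(t)\rightharpoonup x(t)$ for all $t\in[s,\tau]$. Then $x$ is weakly continuous, solves (2.1) off the curve $z=l(t)$, and satisfies (2.3).*

*Let $G$ be a measurable set on one side of this curve. Let $G_n$ lie on the same side of $z=l_n(t)$, with $|G_n\triangle G|\to0$. In the coordinates $(\xi,t)$, where $\xi=t-T(z)$, we have*

$$\int\mathbf 1_{G_n}\beta\hat w_n\,dt\longrightarrow\int\mathbf 1_G\,\beta\hat w\,dt\qquad\text{in }L^1(d\xi).$$

*The same holds for the integrals of $\beta\hat u_n$ along left rays.*

*Proof.* Weak continuity follows from Lemma 3.2. Equation (2.1) passes to the limit because $l_n\to l$ uniformly. The boundary traces of $x_n$ are bounded in $L^2$ by (3.2) and (2.3). Testing (2.1) up to the boundary shows that they converge weakly to those of $x$, which gives (2.3).

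By (A4), the $L^1(d\xi)$-norm of $\Phi_n:=\int\phi\,\hat w_n\,dt$ is at most $C\|\phi\|_{L^2}$. We may therefore replace both $\mathbf 1_{G_n}\beta$ and $\mathbf 1_G\beta$ by one $\mathcal C^1$ function $\phi$ with compact support on the given side of the curve. On this support, (3.1) gives $2\partial_\xi\hat w_n=\beta\hat u_n-\partial_t\hat w_n$ for large $n$. Hence

$$\Phi_n'=\int\Big(\big(\partial_\xi\phi+\tfrac12\partial_t\phi\big)\hat w_n+\tfrac12\phi\beta\hat u_n\Big)dt$$

is bounded in $L^2$. Rellich's theorem turns the weak convergence of $\Phi_n$ into strong convergence. Left rays are treated in the same way. ∎

**Lemma 3.4.** *Let $f_n\to f$ in $L^1$ on a neighborhood of a compact interval $J$. Let $\phi_n$ be injective, piecewise $\mathcal C^1$ maps on sets $J_n\subset J$, with $\inf_n\inf|\phi_n'|>0$ and $\sup_{J_n}|\phi_n(t)-t|\to0$. Then $\|f_n\circ\phi_n-f\|_{L^1(J_n)}\to0$.*

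*Proof.* Composition with $\phi_n$ is uniformly bounded in $L^1$. It thus suffices to consider $f_n=f$ with $f$ continuous, and then the claim is clear. ∎

## 4 Repeated Scattering at the Frozen Interface

We first count how often a ray passes through the frozen interface. Afterwards, we compute the amplitude that it carries at each passage.

### 4.1 Counting the Passages

Consider a compact time interval in $(0,\tau)$ on which $\dot l>0$. Let $n$ be large and let $h$ be the mesh size of $\pi_n$. The completed graph of $l_n$ is a staircase. It consists of *rests* $\{l(t_i)\}\times I_i$ and *jumps* $[l(t_i),l(t_{i+1})]\times\{t_{i+1}\}$. We continue rays across it with the speed of the other medium. Rays of the same direction do not cross each other.

The staircase lies in a strip $|z-l(t)|\le Ch$. By (A3), near the curve the function $z-l(t)$ increases along right rays and decreases along left rays, at a rate bounded away from zero. A ray therefore traverses the strip at most once, and does so in time $O(h)$.

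A left ray meets the staircase exactly once. A right ray alternately passes through a rest and is overtaken by a jump, beginning and ending with a rest. Put

$$\Delta_i^\pm=T_\pm(l(t_{i+1}))-T_\pm(l(t_i))=\int_{I_i}\frac v{c_\pm}\,dt<|I_i|.$$

A right ray passing through the rest at time $t\in I_i$ is overtaken by the next jump if $t>t_{i+1}-\Delta_i^+$. Otherwise it gets ahead of the curve and never returns. Let $L_n$ be the union of the intervals $(t_{i+1}-\Delta_i^+,t_{i+1})$.

Let $k_n(t)$ be the number of jumps that have overtaken the right ray through $M_n(t)=(l_n(t),t)$ before time $t$. If $k_n(t)\ge1$, let $M_n'(t)=(z',t_{i+1})$ be the point at which this happened last, and let $\psi_n(t)$ be the time of the preceding passage through a rest. Then

$$t=t_{i+1}+T_-(l_n(t))-T_-(z'),\qquad\psi_n(t)=t_{i+1}-T_+(z')+T_+(l(t_i)).$$

Consequently, $\psi_n$ is injective and piecewise $\mathcal C^1$, and

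$$\psi_n'=\frac{c_-}{c_+}(z'),\qquad\psi_n\big(\{k_n\ge j+1\}\big)=\{k_n\ge j\}\cap L_n,\qquad t-\psi_n^j(t)=O(h).\tag{4.1}$$

The set identity holds up to null sets, and the estimate for the iterates is uniform in $j\le k_n(t)$.

Where $\dot l<0$ we define $k_n$ by means of left rays, and where $\dot l=0$ we set $k_n=0$. We say that a fine sequence has the *profile* $(p_j)_{j\ge0}$ if $\mathbf 1_{\{k_n\ge j\}}\to p_j$ weakly* in $L^\infty(0,\tau)$ for every $j$. Every fine sequence has a subsequence with a profile.

**Lemma 4.1.**

*(i) Every profile satisfies $\underline p_j\le p_j\le\overline p_j$ for all $j$.*

*(ii) The equidistant partitions have the profile $(\underline p_j)$.*

*(iii) For every measurable $\vartheta\colon[0,\tau]\to[0,1]$, some fine sequence has the profile $(\vartheta\overline p_j+(1-\vartheta)\underline p_j)$.*

*Proof.* Where $\dot l=0$ there is nothing to show. We work on compact intervals on which $\dot l>0$.

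*Step 1: $k_n$ is nonincreasing on each step.* Let $t<t'$ be interior points of the same step, and let $\gamma,\gamma'$ be the right rays through $M_n(t),M_n(t')$. Then $\gamma$ is ahead of $\gamma'$ at all times. Suppose that $\gamma'$ was overtaken at a partition point $t_{i+1}<t'$. Then $\gamma(t_{i+1})>\gamma'(t_{i+1})>l(t_i)$. Moreover, $\gamma(t_{i+1})<l(t_{i+1})$, because otherwise $\gamma$ would stay ahead of the curve and could not reach $M_n(t)$. So the same jump overtook $\gamma$, and $k_n(t)\ge k_n(t')$.

*Step 2: the bounds.* Let $m_{n,j}(t)$ be the relative length of $\{k_n\ge j\}$ in the step containing $t$. Then $m_{n,j}\to p_j$ weakly*.

By Step 1, the set $\{k_n\ge j\}$ is an initial segment of each step. The set $L_n$ is a terminal segment of relative length $v/c_++o(1)$. Their intersection thus has relative length $(m_{n,j}-1+v/c_+)_++o(1)$, uniformly. Testing with continuous functions and changing variables by (4.1), we obtain

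$$c_-\,p_{j+1}=\operatorname*{w^*\text{-}lim}_{n\to\infty}\big(v-c_+(1-m_{n,j})\big)_+.$$

By (2.8), the right-hand side is at most $vp_j$. It is also nonnegative and at least $v-c_+(1-p_j)$. Induction gives (i).

*Step 3: equidistant partitions.* A ray overtaken at $t_{i+1}$ passes again before $t_{i+1}+\Delta_i^-<t_{i+2}$. Hence $\psi_n$ maps $\{k_n\ge j+1\}\cap I_{i+1}$ onto $\{k_n\ge j\}\cap L_n\cap I_i$, and

$$c_-\,m_{n,j+1}|_{I_{i+1}}=\big(v-c_+(1-m_{n,j}|_{I_i})\big)_++o(1).$$

By induction, $m_{n,j}\to\underline p_j$ locally uniformly. This proves (ii).

*Step 4: geometric partitions.* Form blocks of $n+1$ steps, numbered $0,\dots,n$. Step $0$ has length $1/n$, and within a block we choose $|I_{i+1}|=\Delta_i^-$. The ratio of consecutive lengths is $v/c_-+o(1)$ and is bounded away from $1$, so a block has length $O(1/n)$. We fill the interval with such blocks and use the remainder as a single step.

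Within a block, every ray passing during $I_{i+1}$ was overtaken at $t_{i+1}$ and had passed during $I_i$. Thus $k_n\ge j$ on the steps numbered $j,\dots,n$. These steps make up the fraction $(v/c_-)^j+o(1)$ of the block. Together with (i), this gives $p_j=\overline p_j$.

*Step 5: mixtures.* By (4.1), $k_n(t)$ depends only on the part of $\pi_n$ within distance $O(h)$ of $t$. Use geometric blocks on a finite union $S$ of compact intervals in $\{\dot l\ne0\}$, and equidistant points elsewhere. This gives (iii) for $\vartheta=\mathbf 1_S$.

On $\{\dot l\ne0\}$, such indicators are weakly* dense among the functions with values in $[0,1]$. A diagonal argument shows that the set of profiles is closed under componentwise weak* convergence. This proves (iii). ∎

### 4.2 The Amplitudes

Let $x_n$ and $x$ be as in Lemma 3.3, and let $\alpha$ denote the incoming amplitudes of $x$. Let $(y_n(t),g_n(t))$ be the incoming amplitudes of $x_n$ at $M_n(t)$.

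We consider compact intervals $J\subset(s,\min\{s+\delta,\tau\})$ on which $\dot l>0$. The symbol $\varepsilon_n$ stands for any sequence of functions that tends to zero in $L^1$ on every such interval.

**Lemma 4.2.** *Suppose that $(\pi_n)$ has the profile $(p_j)$, and put $\theta=\sum_{j\ge1}\lambda^{j-1}p_j$. Then $g_n=\alpha_++\varepsilon_n$, and*

$$y_n=\alpha_-+\varepsilon_n\ \text{ on }\{k_n=0\},\qquad y_n=\alpha_-+d(\alpha)+\varepsilon_n\ \text{ on }\{k_n=1\}.$$

*Moreover, $y_n\rightharpoonup\alpha_-+\theta\,d(\alpha)$ weakly in $L^1(J)$.*

*Proof.* We label a ray of either medium by the time at which it meets the curve $z=l(t)$, prolonging it in the same medium if necessary. By (A3), this is a $\mathcal C^1$ change of labels.

*Step 1: first contacts.* The rays arriving at the boundary before time $s+\delta$ come directly from the line $t=s$, on which $x_n=x=x_0$. By (3.2) and Lemma 3.3, their amplitudes at the boundary converge in $L^1$. By (2.3), so do the amplitudes leaving the boundary.

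We apply (3.2) and Lemma 3.3 once more. As functions of the label, the amplitudes with which right and left rays first reach the staircase converge locally in $L^1$ to $\alpha_-$ and $\alpha_+$, respectively.

Lemma 3.4 applies to the map sending $t\in\{k_n=0\}$ to the label of the right ray through $M_n(t)$. It also applies to the maps sending $t$ to the labels of the left rays through $M_n(t)$ and $M_n'(t)$. These are injective because a left ray meets the staircase only once. We obtain

$$y_n=\alpha_-+\varepsilon_n\ \text{ on }\{k_n=0\},\qquad g_n=\alpha_++\varepsilon_n,\qquad w_n\circ M_n'=\alpha_++\varepsilon_n\ \text{ on }\{k_n\ge1\},\tag{4.2}$$

where the last amplitude is taken just before the jump.

*Step 2: a recursion.* For $k_n(t)\ge1$, follow the ray from $M_n(\psi_n(t))$ through $M_n'(t)$ to $M_n(t)$. These segments are disjoint for different $t$ and lie in a strip of area $O(h)$. By (A4), the corresponding integral terms in (3.2) have $L^1$-norm $O(h^{1/2})$. Along each segment the coefficients vary by $O(h)$.

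Combining (2.4)–(2.6) with (4.2) and Lemma 3.4, we get

$$y_n=K_ny_n+q_n,\qquad q_n=\mathbf 1_{\{k_n=0\}}\alpha_-+\mathbf 1_{\{k_n\ge1\}}\chi\alpha_++\varepsilon_n.$$

Here $K_nf=\lambda_n\,(f\circ\psi_n)$ on $\{k_n\ge1\}$ and $K_nf=0$ elsewhere, with $\lambda_n=\lambda+O(h)$.

*Step 3: summation.* By (4.1) and $\lambda=\kappa c_-/c_+$, there is a constant $\kappa_1<1$ such that $|\lambda_n|\le\kappa_1\psi_n'$ for large $n$. All iterates of points of $J$ lie in a slightly larger interval $J'$. Hence

$$\|K_n^jf\|_{L^1(J)}\le\kappa_1^j\,\|f\|_{L^1(J')}.$$

Thus $y_n=\sum_{j\ge0}K_n^jq_n$ on $J$, and the series converges in $L^1(J)$ uniformly in $n$. For fixed $j$, Lemma 3.4 gives

$$K_n^jq_n=\lambda^j\big(\mathbf 1_{\{k_n=j\}}\alpha_-+\mathbf 1_{\{k_n>j\}}\chi\alpha_+\big)+\varepsilon_n.$$

On $\{k_n=1\}$ only the terms $j=0,1$ occur, which proves the formula on this set. Finally, the weak limit of $y_n$ is

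$$\sum_{j\ge0}\lambda^j\big((p_j-p_{j+1})\alpha_-+p_{j+1}\chi\alpha_+\big)=\alpha_-+\theta\,d(\alpha).$$

The rearrangement is justified by $\lambda^jp_j\le\kappa^j$. ∎

## 5 The Limits of the Products

We are now able to identify the weak limits. Afterwards, we show that they cannot be strong limits.

### 5.1 Weak Limits

Let $N$ be the set of times at which the linear form $d$ vanishes identically, that is, at which

$$\kappa=\frac{c_{\mathrm F}}{c_{\mathrm R}}=\frac{Z_{\mathrm R}}{Z_{\mathrm F}}.$$

This set is empty if, for instance, $c_+=c_-$ or $Z_+=Z_-$.

**Theorem 5.1.** *Let (A1)–(A4) hold.*

*(i) For every fine sequence there are a subsequence and an admissible $\theta$ such that $U_n(t,s)\to U^\theta(t,s)$ weakly whenever $0\le t-s\le\delta$. For equidistant partitions this holds for the whole sequence, with $\theta=\underline\theta$.*

*(ii) For every admissible $\theta$ there is a fine sequence such that $U_n(t,s)\to U^\theta(t,s)$ weakly for all $0\le s\le t\le\tau$.*

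*(iii) Two admissible functions define the same evolution system if and only if they agree almost everywhere outside $N$.*

*In particular, the evolution systems that are weak limits of the products along a fine sequence are exactly the $U^\theta$ with $\underline\theta\le\theta\le\overline\theta$.*

*Proof.* *Ad (i).* Pass to a subsequence with a profile. By Lemma 4.1, the function $\theta=\sum_{j\ge1}\lambda^{j-1}p_j$ is admissible. For equidistant partitions no extraction is needed, and $\theta=\underline\theta$.

By Lemmas 3.1–3.3, it suffices to show that every subsequential limit $x$ of $x_n=U_n(\cdot,s)x_0$ satisfies (2.7) up to time $s+\delta$. In the sense of distributions on $(a,b)\times(s,\tau)$, the relations (2.2) give

$$\partial_tx_{n,1}+\partial_ze_{n,2}=0,\qquad\partial_tx_{n,2}+\partial_ze_{n,1}=-e_{I,n}(t)\,\boldsymbol\delta_{l_n(t)},\tag{5.1}$$

where $\boldsymbol\delta_\ell$ is the Dirac mass at $z=\ell$. For $x$, integration by parts on both sides of the curve gives

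$$\partial_tx_1+\partial_ze_2=[e_2-\dot lx_1]\,\boldsymbol\delta_{l(t)},\qquad\partial_tx_2+\partial_ze_1=[e_1-\dot lx_2]\,\boldsymbol\delta_{l(t)}.\tag{5.2}$$

The left-hand sides of (5.1) converge to those of (5.2). This proves the first relation in (2.7), on all of $(s,\tau)$.

By (2.4) and Lemma 4.2, $e_{I,n}\rightharpoonup E(\tilde\alpha)$ in $L^1$ on compact subintervals of $(s,\min\{s+\delta,\tau\})$ on which $\dot l\ne0$. On compact subintervals in the interior of $\{\dot l=0\}$ we eventually have $l_n=l$, and every contact is a first contact. There, Step 1 of the proof of Lemma 4.2 gives the same conclusion with $\theta=0$. By (A3), these intervals cover almost all of $(s,\min\{s+\delta,\tau\})$. The second relation follows.

*Ad (ii).* Write $\theta=\vartheta\overline\theta+(1-\vartheta)\underline\theta$ and choose $(\pi_n)$ by Lemma 4.1(iii). Insert fixed points $0=\tau_0<\dots<\tau_m=\tau$ with spacing at most $\delta$ into every $\pi_n$. This does not change the profile. By the proof of (i), $U_n(t,s)\to U^\theta(t,s)$ weakly whenever $t-s\le\delta$.

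Now consider the partitions that agree with $\pi_{n_i}$ on $[\tau_{i-1},\tau_i]$, with independent indices $n_1,\dots,n_m$. Multiplication of operators is separately weakly continuous. If we let these indices tend to infinity one after another, the products therefore converge weakly to $U^\theta(t,s)$ for all $s\le t$.

On uniformly bounded families, weak convergence at a countable dense set of pairs $(t,s)$ is metrizable. Hence a single fine sequence of such partitions gives convergence at all these pairs. Lemma 3.2 extends the convergence to all $(t,s)$.

*Ad (iii).* On $N$, the relations (2.7) do not involve $\theta$. Conversely, suppose that $\theta\ne\theta'$ on a set $S$ of positive measure that is disjoint from $N$. Let $s\in S$ be a density point with $s<\tau$ and $\dot l(s)\ne0$. Choose $x_0$ as in (3.3), with $d(\alpha^0)\ne0$ at time $s$.

For $x=U^\theta(\cdot,s)x_0$ we then have $d(\alpha(t))\ne0$ on a subset of $S$ of positive measure. Since $\kappa<1$, this solution cannot also satisfy (2.7) with $\theta'$.

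The final assertion follows from (i) and (ii), since an evolution system is determined by its values for $t-s\le\delta$. ∎

Recall that $\underline\theta<\overline\theta$ exactly when $r>0$ and $\dot l\ne0$. This gives the following criterion.

**Corollary 5.2.** *Let (A1)–(A4) hold. The following are equivalent:*

*(a) For all $0\le t-s\le\delta$, the operators $U_\pi(t,s)$ converge weakly as the mesh size of $\pi$ tends to zero.*

*(b) Either $r=0$, or almost every $t$ with $\dot l(t)\ne0$ belongs to $N$.* ∎

**Example 5.3 (A moving resistor).** Let $\mathcal Q^\pm=I$, $r=\frac12$ and $\dot l=\frac12$. All products are contractions. We have $\kappa=\lambda=\frac12$, $\underline\theta=\frac12$ and $\overline\theta=\frac23$. For $\alpha=(1,0)$, the relations (2.7) give the transmitted amplitude $u^+=\theta/2$.

Equidistant sampling thus produces the transmission coefficient $\frac14$, whereas geometric blocks produce $\frac13$. Every measurable function of time with values in $[\frac14,\frac13]$ is obtained from a suitable sampling of the same path. ◊

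### 5.2 Failure of Strong Convergence

**Theorem 5.4.** *Let (A1)–(A4) hold. Let $0\le s<s'\le\tau$ satisfy $\dot l(s)\ne0$ and $s'-s\le\delta$. Then there is no fine sequence for which $U_n(s',s)$ converges strongly.*

*Proof.* Let $\dot l(s)>0$, and suppose that such a sequence exists. We pass to a subsequence that has a profile and converges as in Lemma 3.2. Fix $x_0$ and use the notation of Subsection 4.2. We work on compact intervals in $(s,s')$ so close to $s$ that $\dot l>0$.

*Step 1: convergence of the outgoing wave.* The left rays leaving the staircase reach time $s'$ without further scattering, and $x_n(s')\to x(s')$ in $X$. By (3.2) and Lemma 3.3, the amplitudes with which they leave converge locally in $L^1$, as functions of the label, to the trace $w^-$ of $x$.

*Step 2: three expressions for $w^-$.* Let $u_0^+$ and $w_0^-$ be the amplitudes that (2.4) assigns to $\alpha$. Let $\rho=1-2r(1-\kappa)Z_-$ be the coefficient of $\alpha_-$ in $w_0^-$. By (2.4)–(2.6), (4.2) and Lemma 4.2, the leaving amplitude equals, up to $\varepsilon_n$,

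- $w_0^-$ at $M_n(t)$, if $k_n(t)=0$;
- $w_0^-+\rho\,d(\alpha)$ at $M_n(t)$, if $k_n(t)=1$;
- $u_0^++\alpha_+-\alpha_--d(\alpha)$ at $M_n'(t)$, if $k_n(t)=1$.

By Step 1 and Lemma 3.4, the difference between $w^-$ and each expression tends to zero in $L^1$ on the respective set. These differences do not depend on $n$. By Lemma 4.1, the indicators of the sets converge weakly* to

$$p_0-p_1=1-\frac v{c_-}>0\qquad\text{and}\qquad p_1-p_2\ge\frac v{c_-}-\frac{v^2}{c_-^2}>0.$$

So all three expressions equal $w^-$ almost everywhere. It follows that

$$\rho\,d(\alpha)=0,\qquad d(\alpha)=(u_0^++\alpha_+)-(\alpha_-+w_0^-).\tag{5.3}$$

These identities are linear in $\alpha$, with continuous coefficients. Since $x_0$ was arbitrary, (3.3) shows that they hold at time $s$ for every $\alpha\in\mathbb R^2$.

*Step 3: a contradiction.* The right-hand side of the second identity is the jump $[x_1]$ at a resting interface. It does not vanish for all $\alpha$, as the solution $e_1^-=0$, $e_1^+=1$, $e_2^\pm=-r$ of (2.2) shows. Hence $\rho=0$.

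For $\alpha=(1,0)$ we then have $w_0^-=0$, and (2.4) gives $u_0^+=c_-/c_+$. The second identity in (5.3) becomes

$$\kappa\frac{c_-}{c_+}-1=\frac{c_-}{c_+}-1,$$

which contradicts $\kappa<1$. ∎

## 6 The Case of a Vanishing Passivity Constant

This section treats $r=0$, the case covered by the stability result of [6]. Each frozen interface is then a rigid wall, with $e_2^\pm=0$ and no power flow. The only admissible function is $\theta=v/c_{\mathrm R}$, and we write $U=U^\theta$. By Remark 2.3, the effective relations are

$$e_2^{\mathrm F}=0,\qquad[e_2-\dot lx_1]=0.\tag{6.1}$$

Thus the front side sees a rigid wall, while the rear side receives the amount of $x_1$ that the wall sweeps over. We call the boundary conditions *separated* if they consist of one condition on $e(a)$ and one on $e(b)$.

**Theorem 6.1.** *Let (A1)–(A4) hold with $r=0$.*

*(i) As the mesh size tends to zero, $U_\pi(t,s)\to U(t,s)$ weakly for $0\le t-s\le\delta$. If $\dot l$ has no zero and the boundary conditions are separated, this holds for all $0\le s\le t\le\tau$.*

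*(ii) Along $x=U(\cdot,s)x_0$, the energy $H=\frac12\int_a^bx^\top\mathcal Q_{l(t)}x\,dz$ is absolutely continuous, and*

$$\frac{dH}{dt}=\langle e_\partial,f_\partial\rangle-\frac{\dot l}2\,[\mathcal Q_{11}]\,(x_1^{\mathrm F})^2-\frac{|\dot l|}2\Big(1-\frac{\dot l^2}{c_{\mathrm R}^2}\Big)\mathcal Q_{11}^{\mathrm R}\,[x_1]^2.\tag{6.2}$$

*Proof.* *Ad (i).* The first assertion follows from Theorem 5.1. For the second, let $\dot l>0$ and let $x$ be a subsequential limit of $x_n=U_n(\cdot,s)x_0$. By Lemma 3.3 and (5.1)–(5.2), it remains to prove $e_2^+=0$, that is, $u^+=\alpha_+$. All time intervals below are intersected with $(s,\tau)$.

Suppose that $u_n(b,\cdot)$ converges in $L^1(s,\sigma)$. This is true for $\sigma=s+\delta$. Since the boundary conditions are separated, $w_n(b,\cdot)$ converges in $L^1(s,\sigma)$ as well. As in (4.2), we obtain $g_n\to\alpha_+$ in $L^1_{\rm loc}(s,\sigma)$.

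Every right ray leaves the staircase for the last time at a rest. By (2.4) with $r=0$, its amplitude there is $g_n$. By Lemma 3.4, these amplitudes converge to $\alpha_+$ in $L^1_{\rm loc}(s,\sigma)$ as functions of the label.

Now (3.2) and Lemma 3.3 show that $u^+=\alpha_+$ on $(s,\sigma)$, and that $u_n(b,\cdot)$ converges in measure on $(s,\sigma+\delta)$. These traces are bounded in $L^2$, so they converge in $L^1(s,\sigma+\delta)$. Finitely many repetitions cover $(s,\tau)$.

*Ad (ii).* The energy density is $\mathcal H=(\hat u^2+\hat w^2)/c$, and its flux is $e_1e_2=\hat u^2-\hat w^2$. Integrating the derivatives of $\hat u^2$ and $\hat w^2$ along rays gives the integrated form of

$$\frac{dH}{dt}=\langle e_\partial,f_\partial\rangle+[e_1e_2]-\dot l\,[\mathcal H].$$

For $\dot l=v\ge0$, the relations (6.1) read $e_2^+=0$ and $e_2^-=-v[x_1]$. Using $\mathcal Q_{11}^-\mathcal Q_{22}^-=c_-^2$, we find that the interface terms equal

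$$v\mathcal Q_{11}^-x_1^-[x_1]-\frac v2\Big(\mathcal Q_{11}^+(x_1^+)^2-\mathcal Q_{11}^-(x_1^-)^2\Big)+\frac{v^3}{2c_-^2}\mathcal Q_{11}^-[x_1]^2.$$

Completing the square yields (6.2). ∎

Suppose that $\mathcal Q^+=\mathcal Q^-$ and that the boundary conditions are conservative. Then every $U_\pi$ preserves the energy, whereas $U$ loses energy through the last term of (6.2). For slow motion this term is proportional to $|\dot l|$, like the power of dry friction. The missing energy is carried by oscillations that disappear in the weak limit.

These oscillations can return to the interface and interact with later jumps. The following example shows that the restriction on $t-s$ in Theorems 5.1(i) and 6.1(i) cannot be dropped in general.

**Example 6.2 (An echo).** Let $[a,b]=[-\frac12,\frac52]$, $\tau=4$, $l(t)=t/2$, $\mathcal Q^\pm=I$ and $r=0$. Take $W_B=[\,I\ \ 0\,]$, so that $x(a)=x(b)$. Assumptions (A1)–(A4) hold. We use equidistant partitions with $h=4/n$ and the initial amplitudes $u=0$, $w=\mathbf 1_{(1,2)}$.

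Call $(t+z)/(\frac32h)$ modulo $1$ the *phase* of a left ray. A left-moving wave arriving at the staircase behaves as follows.

- With phase in $(0,\frac13)$, it is reflected and escapes.
- With phase in $(\frac13,\frac23)$, it is reflected, overtaken and reflected again. It continues to the left with phase in $(0,\frac13)$.
- With phase in $(\frac23,1)$, it passes through a jump unchanged.

The transmitted pulse therefore has amplitude $1$, with gaps at the phases $(\frac13,\frac23)$. It returns through the periodic boundary with $t+z$ increased by $3$, so its phase is shifted by $n/2$. Its second encounter with the staircase is complete at time $\frac{10}3+O(h)$. No further encounter takes place before time $4$, and the reflected pulses do not return by then.

For even $n$, the phases transmitted at the second encounter are $(\frac23,1)$. For odd $n$, the returning pulse occupies $(\frac16,\frac56)$, of which $(\frac13,\frac56)$ is transmitted. Consequently,

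$$\int_a^bw_n(z,4)\,dz\longrightarrow\begin{cases}\frac13&\text{along even }n,\\[2pt]\frac12&\text{along odd }n.\end{cases}$$

So $U_n(4,0)$ does not converge weakly. The relations (6.1) give the transmission coefficient $\frac23$ at each encounter, and hence the value $\frac49$ for $U(4,0)$. Neither subsequence converges to $U(4,0)$. ◊

## 7 Conclusions and Future Work

Under (A1)–(A4), we have determined which evolution systems arise from freezing a moving interface. Convergence is only weak on short intervals that begin during the motion, and the relations (2.2) are replaced by (2.7). For $r>0$, the limit depends on the sampling as well as on the path, except in the cases listed in Corollary 5.2. For $r=0$, there is a single limiting evolution system, and its energy balance contains a friction term that is absent from every frozen system.

We have not treated interface speeds that reach or exceed a wave speed, where the number of outgoing waves can change. Nor have we classified the long-time weak limits that fail to be evolution systems. Example 6.2 relies on an exact resonance, and it remains open whether equidistant products converge weakly for all times along generic subsonic paths.
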